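\documentclass[11pt,onecolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newenvironment{pf}{\par\noindent{\it Proof: }}{\hfill$\blacksquare$\par\medskip}
\newcommand{\mR}{{\mathbb R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bm}{{\boldsymbol m}}
\newcommand{\bmu}{{\boldsymbol\mu}}
\newcommand{\bnu}{{\boldsymbol\nu}}
\newcommand{\bg}{{\boldsymbol\gamma}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cI}{{\mathcal I}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\cW}{{\mathcal W}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\huge\bf Matrix-valued Mass Transport on an Interval:\\ a Closed-form Metric at Fixed Covariance\\ and its Riemannian Geometry}
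\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an explicit formula for a quadratic transport distance between positive matrix-valued measures on an interval that have the same total mass (covariance). The distance is a metric, its square is jointly convex, it induces the weak topology, and it reduces to scalar $2$-Wasserstein distances for commuting measures. Its square is the value of a Monge-Kantorovich problem whose plans need only be positive on quadrants. The metric is not geodesic in general, but its length metric is exactly the Benamou-Brenier distance with logarithmic (Kubo-Mori) mobility. A convex extension, no longer in closed form, allows rotation and unequal covariances and obeys the same theorem with a Frobenius source term. At fixed covariance and for data of finite entropy, interpolation by the formula converges to the unique geodesic, and the associated Jordan-Kinderlehrer-Otto scheme converges to the matrix heat equation.
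\end{abstract}

\section{Introduction}

Scalar optimal mass transport (OMT) has a static description by transport plans and a dynamic one, due to Benamou and Brenier \cite{BB}, by least action. On the line there is also an explicit formula in terms of distribution functions \cite{Villani,BL}. The resulting metric is weakly continuous and Riemannian, and its square is convex. These features make it well suited to comparing and interpolating power spectra \cite{Jiang}.

Ning, Georgiou and Tannenbaum \cite{NGT} sought the same structure for the matrix-valued spectra of multivariable time-series. They observed that a positive plan with two prescribed matrix marginals need not exist, and passed to plans in a tensor product. This gave a convex cost that fails the triangle inequality, and a metric obtained by restricting the plans. Neither is weakly continuous (see Section \ref{sec:example}).

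Later work produced metrics of Wasserstein-1 type \cite{NG,CGNT} and dynamic metrics of Wasserstein-2 type \cite{CM,CGT,MM,BV}. Among the latter, those with logarithmic mobility make heat flow the gradient flow of the von Neumann entropy \cite{CM,CGT,Wirth}. They are defined by an optimization over paths. Even for vector-valued measures, the static formulations studied in \cite{CGN} differ from the dynamic one, and one of them fails the triangle inequality. For single density operators there is a separate theory based on couplings \cite{DPT,Wirth2}. We know of no earlier metric for non-commuting matrix-valued measures that is explicit in the two endpoints and generates one of these Riemannian geometries.

We give such a metric. If $F_0,F_1$ are the matrix-valued distribution functions of two measures on an interval with equal covariance, it is
\begin{equation}\label{eq:intro}
\cD(\bmu_0,\bmu_1)^2=2\iint_{x<y}\Big(\tr\big(F_0(x)-F_1(y)\big)_++\tr\big(F_1(x)-F_0(y)\big)_+\Big)dxdy,
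\end{equation}
where $A_+$ is the positive part of a Hermitian matrix. Our results are the following.
\begin{enumerate}
\item $\cD$ is a metric for the weak topology, and $\cD^2$ is convex. It is the cost of a transport problem with the original $n\times n$ marginals, once positivity of the plan is suitably weakened (Theorem \ref{thm:metric}, Proposition \ref{prop:plans}).
\item The length metric of $\cD$ is the dynamic distance with logarithmic mobility. The interpolation scheme of \cite{NGT}, run with $\cD$, converges to that distance and, along subsequences, to its geodesics. This holds for arbitrary measures of equal covariance, and for all pairs of measures once a convex rotation term is added (Theorem \ref{thm:main}).
\item At fixed covariance and for finite entropy, the whole sequence of interpolants converges, and the scheme of Jordan, Kinderlehrer and Otto \cite{JKO} with cost $\cD^2$ yields the matrix heat equation (Theorem \ref{thm:entropy}).
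\end{enumerate}
The scalar case of \eqref{eq:intro} is classical \cite{BL}. The link with the logarithmic mobility rests on a trace identity of Frenkel \cite{Frenkel}, whose integral representations have been used to define quantum $f$-divergences \cite{HT}.

\section{Preliminaries on Positive Parts}

Let $\Omega=[0,1]$, to which any frequency band can be rescaled. Denote by $\cF$ the set of Borel measures $\bmu$ on $\Omega$ with positive semi-definite $n\times n$ values and $\tr\bmu(\Omega)=1$. It is compact and metrizable in the weak topology. We call $\bmu(\Omega)$ the {\em covariance}, write $\cF_R$ for the measures of covariance $R$, and put $F(x)=\bmu((-\infty,x])$ for $x\in\mR$. The operator, trace and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_{\rm F}$.

For Hermitian $A$ and real $v\ne0$ let
\begin{equation}\label{eq:g}
g_v(A):=\tr\big(\operatorname{sgn}(v)A\big)_+=\max_{0\le\Pi\le I}\operatorname{sgn}(v)\tr(\Pi A).
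\end{equation}
Thus $g_v$ depends only on the sign of $v$. It is sublinear and $1$-Lipschitz in the trace norm, it vanishes exactly when $vA\le0$, and
\begin{equation}\label{eq:mono}
g_v(A-vB)\le g_v(A)\quad\text{for }B\ge0.
\end{equation}
For $\rho\ge0$ and Hermitian $J$, the Kubo-Mori form is
\[
K(\rho,J):=\int_0^\infty\tr\big(J(\rho+sI)^{-1}J(\rho+sI)^{-1}\big)ds\in[0,\infty].
\]
In the scalar case it is $J^2/\rho$. For $\rho>0$ it comes from the inner product $\langle J,J'\rangle_\rho=\frac{d}{dt}\tr(J\log(\rho+tJ'))|_{t=0}$. The next identity is Frenkel's formula for the second derivative of the entropy \cite{Frenkel}. We include a proof.

\begin{lem}\label{lem:frenkel}
For $\rho\ge0$ and Hermitian $J$,
\[
K(\rho,J)=2\int_\mR g_v(J-v\rho)\,dv.
\]
\end{lem}
\begin{pf}
Let $n_+$ count positive eigenvalues, so that $\tr A_+=\int_0^\infty n_+(A-uI)du$. Put $H_s=(\rho+sI)^{-1/2}J(\rho+sI)^{-1/2}$. By Sylvester's law of inertia, $n_+(J-v(\rho+sI))=n_+(H_s-vI)$. Substituting $u=sv$ gives
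\[
\int_0^\infty\tr(J-v\rho)_+dv=\int_0^\infty\!\!\int_0^\infty v\,n_+(H_s-vI)\,dvds=\frac12\int_0^\infty\tr\big((H_s)_+^2\big)ds.
\]
Add the same identity for $-J$.
\end{pf}

Consequently $K$ is jointly sublinear, lower semi-continuous, and non-increasing in $\rho$. Moreover,
\begin{equation}\label{eq:K}
K(\rho,v\rho)=v^2\tr\rho,\qquad K(cI,J)=\|J\|_{\rm F}^2/c,\qquad K(\rho,J)\ge\frac{\|J\|_1^2}{2\tr\rho}.
\end{equation}
The last bound follows by integrating $g_v(J-v\rho)\ge(g_v(J)-|v|\tr\rho)_+$. As usual, a positively homogeneous function of measures is integrated by taking densities with respect to any dominating scalar measure.

\section{Matrix-valued Transport in Closed Form}

\subsection{The metric}

In the notation \eqref{eq:g}, the definition \eqref{eq:intro} reads
\begin{equation}\label{eq:D}
\cD(\bmu_0,\bmu_1)^2=2\iint_{\mR^2}g_{y-x}\big(F_0(x)-F_1(y)\big)dxdy,\qquad\bmu_0,\bmu_1\in\cF_R.
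\end{equation}
Since $0\le F_i\le R$, the integrand vanishes outside $\Omega^2$.

The scalar triangle inequality is usually proved by gluing plans. Gluing is not available here, because two decompositions of a positive matrix need not have a common refinement. A change of variables takes its place.

\begin{thm}\label{thm:metric}
$\cD$ is a metric on $\cF_R$ that induces the weak topology, and $\cD^2$ is jointly convex. The distance does not increase when a positive trace-preserving linear map is applied to the values of both measures. If both measures are diagonal in one fixed basis, then
\[
\cD(\bmu_0,\bmu_1)^2=\sum_jW_2\big([\bmu_0]_{jj},[\bmu_1]_{jj}\big)^2,
\]
where $W_2$ is the scalar Wasserstein distance.
\end{thm}
\begin{pf}
Symmetry and convexity are clear. If $\cD=0$, then $F_0(x)\le F_1(y)$ and $F_1(x)\le F_0(y)$ for almost all $x<y$, and right-continuity gives $F_0=F_1$.

Take three measures, fix $\theta\in(0,1)$, and for each $(x,z)$ put $y=(1-\theta)x+\theta z$. The numbers $z-x$, $y-x$ and $z-y$ have the same sign, so
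\begin{equation}\label{eq:pointwise}
g_{z-x}\big(F_0(x)-F_2(z)\big)\le g_{y-x}\big(F_0(x)-F_1(y)\big)+g_{z-y}\big(F_1(y)-F_2(z)\big).
\end{equation}
Since $dxdz=dxdy/\theta=dydz/(1-\theta)$, integration yields
\begin{equation}\label{eq:theta}
\cD(\bmu_0,\bmu_2)^2\le\frac{\cD(\bmu_0,\bmu_1)^2}{\theta}+\frac{\cD(\bmu_1,\bmu_2)^2}{1-\theta}.
\end{equation}
The infimum of the right side over $\theta$ is $(\cD(\bmu_0,\bmu_1)+\cD(\bmu_1,\bmu_2))^2$.

If $\bmu_k\to\bmu$ weakly, the distribution functions converge almost everywhere, and $\cD(\bmu_k,\bmu)\to0$ by dominated convergence. Since $\cF_R$ is weakly compact, the two topologies agree. A positive trace-preserving map $\Lambda$ satisfies $\tr(\Lambda A)_+\le\tr\Lambda(A_+)=\tr A_+$, which gives the contraction. In the diagonal case \eqref{eq:intro} is a sum of scalar expressions, each equal to $W_2^2$ by \cite{BL}; this also follows from \eqref{eq:cost} below, applied to the monotone plan.
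\end{pf}

\subsection{Transport plans}

Call a Hermitian $n\times n$ matrix-valued measure $\bm$ on $\Omega^2$ a {\em quadrant plan} if its marginals are $\bmu_0,\bmu_1$ and, for all $a,b\in\Omega$,
\[
U(a,b):=\bm\{x\le a,\ y>b\}\ge0,\qquad V(a,b):=\bm\{x>a,\ y\le b\}\ge0.
\]
Every positive plan with these marginals is a quadrant plan.

\begin{prop}\label{prop:plans}
For $\bmu_0,\bmu_1\in\cF_R$, quadrant plans exist, and the infimum of $\int|x-y|^2\,d\tr\bm$ over them is $\cD(\bmu_0,\bmu_1)^2$.
\end{prop}
\begin{pf}
For $x<y$ the triangle $\{(a,b):x\le a<b<y\}$ has area $(y-x)^2/2$. Hence
\begin{equation}\label{eq:cost}
\int|x-y|^2d\tr\bm=2\iint_{a<b}\tr U\,dadb+2\iint_{a>b}\tr V\,dadb.
\end{equation}
The marginal conditions give $U-V=F_0(a)-F_1(b)$. Also $\tr U\ge\tr(U-V)_+$ and $\tr V\ge\tr(V-U)_+$. So the cost is at least $\cD^2$.

Conversely, let $\bmu_i^k\in\cF_R$ have distribution function $F_i^k(a)=F_i(\lfloor ka\rfloor/k)\le F_i(a)$. The step function
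\[
M^k(a,b)=F_0^k(a)-\big(F_0^k(a)-F_1^k(b)\big)_+=F_1^k(b)-\big(F_1^k(b)-F_0^k(a)\big)_+
\]
is the distribution function of a finitely supported Hermitian measure with marginals $\bmu_0^k,\bmu_1^k$. Add to this measure $(\bmu_0-\bmu_0^k)\times\delta_1+\delta_1\times(\bmu_1-\bmu_1^k)$. The marginals become $\bmu_0,\bmu_1$, and for $a,b<1$ we have $U=F_0-M^k\ge0$ and $V=F_1-M^k\ge0$. When $a=1$ or $b=1$, positivity follows from the marginals. As $k\to\infty$, $F_i^k\to F_i$ almost everywhere and \eqref{eq:cost} tends to $\cD^2$.
\end{pf}

\subsection{Rotation and unequal covariances}

Transport across frequencies preserves the covariance. To let power pass between channels we admit a source with a Frobenius cost, as in \cite{CGT2}, and require it to be traceless so that power is conserved.

A {\em source} is a square-integrable field $S(t,z)$ of traceless Hermitian matrices on $[0,1]\times\Omega$, extended by zero for $z\notin\Omega$. Write $\|S\|_2^2=\iint\|S\|_{\rm F}^2$ and
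\[
A_S(x,y):=F_0(x)-F_1(y)+\int_0^1\!\!\int_{-\infty}^{(1-t)x+ty}S(t,z)\,dzdt.
\]
The last term is the mass produced to the left of the segment from $(0,x)$ to $(1,y)$. For $0<\lambda<\infty$ and $\bmu_0,\bmu_1\in\cF$ define
\begin{equation}\label{eq:Dl}
\cD_\lambda(\bmu_0,\bmu_1)^2:=\inf_S\Big\{2\iint_{\mR^2}g_{y-x}\big(A_S(x,y)\big)dxdy+\lambda\|S\|_2^2\Big\}.
\end{equation}
This convex problem involves no intermediate densities. We call the quantity in braces the {\em cost} of $S$.

To treat both cases together, let $\lambda=\infty$ mean that only $S=0$ is allowed, so that $\cD_\lambda=\cD$. Put
\[
(\cX,R_*)=(\cF,I/n)\ \text{ if }\lambda<\infty,\qquad(\cX,R_*)=(\cF_R,R)\ \text{ if }\lambda=\infty.
\]
In the second case we compress to the range of $R$, and so assume $R>0$.

\begin{prop}\label{prop:Dl}
On $\cX$, $\cD_\lambda$ is symmetric, satisfies the triangle inequality, and vanishes exactly on the diagonal. Its square is jointly convex.
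\end{prop}
\begin{pf}
The cost is jointly convex in $(\bmu_0,\bmu_1,S)$, and the substitution $S(t)\mapsto-S(1-t)$ gives symmetry. Given sources $S_{01}$ and $S_{12}$, define $S(t)$ to be $\theta^{-1}S_{01}(t/\theta)$ for $t<\theta$ and $(1-\theta)^{-1}S_{12}((t-\theta)/(1-\theta))$ otherwise. With $y$ as in \eqref{eq:pointwise},
\[
A_S(x,z)=A_{S_{01}}(x,y)+A_{S_{12}}(y,z),\qquad\|S\|_2^2=\frac{\|S_{01}\|_2^2}{\theta}+\frac{\|S_{12}\|_2^2}{1-\theta}.
\]
Thus \eqref{eq:theta} holds for $\cD_\lambda$.

Now let $S$ have finite cost $d^2$, and put $B(x)=A_S(x,x)$. On $\{x,y\ge1\}$ the function $A_S$ is constant, and finiteness forces the constant to be zero. So $B$ vanishes outside $\Omega$. By Fubini's theorem,
\[
\int_\mR\|A_S(x,x+v)-B(x)\|_1dx\le c_S|v|,\qquad c_S:=1+\iint\|S\|_1\le1+d\sqrt{n/\lambda}.
\]
With $b_\pm=\int\tr(\pm B)_+dx$, it follows that $\int g_v(A_S(x,x+v))dx\ge(b_\pm-c_S|v|)_+$ for $\pm v>0$. Integration in $v$ gives $d^2\ge(b_+^2+b_-^2)/c_S$, whence
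\begin{equation}\label{eq:coercive}
\int_\mR\|B\|_1dx\le\sqrt{2c_S}\,d.
\end{equation}
If $\cD_\lambda=0$, take sources with $d\to0$. Then $B\to0$ in $L^1$ and $B\to F_0-F_1$ uniformly, so $\bmu_0=\bmu_1$. The converse follows by taking $S=0$.
\end{pf}

Finiteness of $\cD_\lambda$ is part of Theorem \ref{thm:main}. Before turning to it we record a simpler extension, which matches the rotation cost of \cite{NGT} but for which we make no Riemannian claim. The cost of \cite{NGT} is
\[
\cT_{2,\lambda}(\bmu_0,\bmu_1)=\inf\int\Big(|x-y|^2m+\lambda\frac{\|\bm_0-\bm_1\|_{\rm F}^2}{m}\Big),
\]
where $\bm_0,\bm_1\ge0$ are measures on $\Omega^2$ with common trace $m$, the first marginal of $\bm_0$ is $\bmu_0$, and the second marginal of $\bm_1$ is $\bmu_1$. With $R_i=\bmu_i(\Omega)$ and $Z$ ranging over traceless Hermitian matrices, set
\[
\hat\cD_\lambda^2:=\min_{s\ge\|R_0-R_1\|_{\rm F}}\Big\{\lambda s^2+2\iint_{\Omega^2}\min_{\|Z\|_{\rm F}\le s}g_{y-x}\big(F_0(x)-F_1(y)+Z\big)dxdy\Big\}.
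\]

\begin{prop}
For $0<\lambda<\infty$, $\hat\cD_\lambda$ is a metric for the weak topology on $\cF$, its square is jointly convex, and
\[
W_2(\tr\bmu_0,\tr\bmu_1)^2+\lambda\|R_0-R_1\|_{\rm F}^2\le\hat\cD_\lambda(\bmu_0,\bmu_1)^2\le\cT_{2,\lambda}(\bmu_0,\bmu_1).
\]
Both bounds are equalities for two point masses.
\end{prop}
\begin{pf}
The inner minimum is jointly sublinear in $(F_0(x)-F_1(y),s)$. This gives convexity. Together with $(s+s')^2\le s^2/\theta+s'^2/(1-\theta)$, it also gives \eqref{eq:theta}. The value zero forces $s=0$, hence $R_0=R_1$ and $\cD=0$. The topology is identified as in Theorem \ref{thm:metric}, using $s=\|R_0-R_1\|_{\rm F}$ and $Z=0$.

The lower bound follows from $\tr A_+\ge(\tr A)_+$. For the upper bound, take $s=\int\|\bm_0-\bm_1\|_{\rm F}$, so that $s^2\le\int\|\bm_0-\bm_1\|_{\rm F}^2/m$, and $Z=(\bm_1-\bm_0)\{x\le a,\,y\le b\}$. Then
\[
F_0(a)-F_1(b)+Z=\bm_0\{x\le a,\,y>b\}-\bm_1\{x>a,\,y\le b\},
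\]
and \eqref{eq:cost} for $m$ finishes the estimate. For point masses the two bounds coincide.
\end{pf}

\section{On the Riemannian Geometry of the Metric}

\subsection{The Benamou-Brenier formula}

A {\em path} on $[0,T]$ is a triple $(\bg,J,S)$ consisting of a weakly continuous curve $\bg_t\in\cX$, a finite Hermitian measure $J$ on $[0,T]\times\Omega$, and a source on this set, such that $\partial_t\bg+\partial_xJ=S$ with no flux through the ends. Precisely, for all Hermitian $\phi\in C^1([0,T]\times\Omega)$,
\begin{equation}\label{eq:CE}
\tr\int\phi_Td\bg_T-\tr\int\phi_0d\bg_0=\tr\iint\big(\partial_t\phi\,d\bg_tdt+\partial_x\phi\,dJ+\phi S\,dxdt\big).
\end{equation}
The action and the dynamic distance are
\[
\cA(\bg,J,S):=\iint K(\bg,J)+\lambda\|S\|_2^2,\qquad\cW_\lambda(\bmu_0,\bmu_1)^2:=\inf\cA,
\]
the infimum being over paths on $[0,1]$ from $\bmu_0$ to $\bmu_1$. For $\lambda=\infty$ we write $\cW$.

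The action is quadratic in $(J,S)$, and in this sense $\cW_\lambda$ is Riemannian. If $J=\int_0^1\rho^sw\rho^{1-s}ds$ with $\rho>0$, then $K(\rho,J)=\int_0^1\tr(w\rho^sw\rho^{1-s})ds$. Thus $\cW$ is the logarithmic distance of \cite[Section 3.2.3]{CGT} with the Lindblad term omitted.

By \eqref{eq:K}, finite action implies $J=J_tdt$ and bounds the total variation of $J$. Such paths can therefore be restricted, reversed, rescaled in time and concatenated. Hence $\cW_\lambda$ is symmetric and obeys the triangle inequality, and $\cW_\lambda(\bg_s,\bg_t)^2/(t-s)$ is at most the action on $[s,t]$. The action is convex, so $\cW_\lambda^2$ is jointly convex. The action is also weakly lower semi-continuous, by Reshetnyak's theorem \cite{AFP} applied to each $g_v$ and by Fatou's lemma.

Lemma \ref{lem:frenkel} says that the action adds up the mass overtaking observers who move at all possible constant velocities. The net mass that passes an observer is determined by the endpoints and the source. This gives one inequality.

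\begin{prop}\label{prop:lower}
$\cD_\lambda\le\cW_\lambda$ on $\cX$.
\end{prop}
\begin{pf}
Take a path on $[0,1]$, a velocity $v\ne0$, and a continuous compactly supported $\psi$ on $\mR$ with $0\le\psi\le I$. For $\phi(t,x)=\int_{x-vt}^\infty\psi(a)da$, equation \eqref{eq:CE} becomes
\[
\int_\mR\tr\big(\psi(a)A_S(a,a+v)\big)da=\tr\iint\psi(x-vt)\,(dJ-v\,d\bg_tdt).
\]
Multiply by $\operatorname{sgn}(v)$ and take the supremum over $\psi$. By \eqref{eq:g},
\[
\int_\mR g_v\big(A_S(a,a+v)\big)da\le\iint g_v(J-v\bg).
\]
Integrating in $v$ and using Lemma \ref{lem:frenkel}, we find that the cost of $S$ is at most $\cA$.
\end{pf}

The opposite inequality holds for nearby measures after smoothing. For $0<\eps\le1$ fix a smooth probability density $\eta$ supported in $[-\eps,\eps]$. Put $\kappa=1/(1+2\eps)$ and $\ell(x)=(1+2\eps)x-\eps$. For $\bmu\in\cX$ let $\bmu^\eps\in\cX$ have the density
\[
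\bmu^\eps(x)=(\eta*\bmu)(\ell(x))+(1-\kappa)R_*,\qquad x\in\Omega.
\]

\begin{lem}\label{lem:reg}
There are positive numbers $\omega_\eps$, $C_\eps$, $\delta_\eps$, with $\omega_\eps\to0$ as $\eps\to0$, such that for all measures in $\cX$:
\begin{enumerate}
\item[(a)] $\cW_\lambda(\bmu,\bmu^\eps)\le\omega_\eps$;
\item[(b)] $\cW_\lambda(\bmu_0^\eps,\bmu_1^\eps)\le C_\eps\sup_x\|\bmu_0^\eps(x)-\bmu_1^\eps(x)\|$;
\item[(c)] if $\cD_\lambda(\bmu_0,\bmu_1)<d<\delta_\eps$, the segment $(1-t)\bmu_0^\eps+t\bmu_1^\eps$ carries a path of action at most $d^2$.
\end{enumerate}
\end{lem}
The proof is in Section \ref{app:reg}.

Define the {\em energy} of a curve by
\[
\cE(\bg):=\sup\sum_k\frac{\cD_\lambda(\bg_{t_k},\bg_{t_{k+1}})^2}{t_{k+1}-t_k},
\]
with the supremum over partitions of $[0,T]$. Following the interpolation method of \cite{NGT}, consider also the convex program
\begin{equation}\label{eq:interp}
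L_N^2:=\min\Big\{N\sum_{k=0}^{N-1}\cD_\lambda(\bnu_k,\bnu_{k+1})^2\ \Big|\ \bnu_k\in\cX,\ \bnu_0=\bmu_0,\ \bnu_N=\bmu_1\Big\}.
\end{equation}

\begin{thm}\label{thm:main}
Let $0<\lambda\le\infty$, with $\cX=\cF$ for finite $\lambda$ and $\cX=\cF_R$ otherwise.
\begin{enumerate}
\item[(i)] $\cD_\lambda$ and $\cW_\lambda$ are finite metrics on $\cX$, and both induce the weak topology.
\item[(ii)] $\cW_\lambda$ is the length metric of $\cD_\lambda$. Moreover, every weakly continuous curve satisfies
\[
\cE(\bg)=\inf_{J,S}\cA(\bg,J,S),
\]
and the infimum is attained when it is finite.
\item[(iii)] $\cD_\lambda\le L_N\le\cW_\lambda$, and $L_N\to\cW_\lambda$ uniformly on $\cX\times\cX$.
\item[(iv)] For minimizers of \eqref{eq:interp} with fixed endpoints, every subsequence of the curves $t\mapsto\bnu_{\lfloor Nt\rfloor}$ has a further subsequence converging uniformly to a constant-speed $\cW_\lambda$-geodesic from $\bmu_0$ to $\bmu_1$.
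\end{enumerate}
\end{thm}
\begin{pf}
(i) By Lemma \ref{lem:reg}(a),(b), $\cW_\lambda$ is bounded. If $\bmu_k\to\bmu$ weakly, then $\bmu_k^\eps\to\bmu^\eps$ uniformly, so $\limsup_k\cW_\lambda(\bmu_k,\bmu)\le2\omega_\eps$ for every $\eps$. The claim now follows from Propositions \ref{prop:Dl} and \ref{prop:lower} and the compactness of $\cX$. In particular the minimum in \eqref{eq:interp} exists.

(ii) Proposition \ref{prop:lower}, applied on subintervals, gives $\cE\le\cA$. The $\cD_\lambda$-length of a curve on $[0,1]$ is at most $\cE^{1/2}$, so the length metric is at most $\cW_\lambda$. If all steps of a chain $\bnu_j,\dots,\bnu_k$ are shorter than $\delta_\eps$, Lemma \ref{lem:reg}(a),(c) gives
\begin{equation}\label{eq:chain}
\cW_\lambda(\bnu_j,\bnu_k)\le2\omega_\eps+\sum_{j\le i<k}\cD_\lambda(\bnu_i,\bnu_{i+1}).
\end{equation}
The smoothing error is paid only at the two ends, however many steps there are. Sampling a continuous curve finely and letting $\eps\to0$, we see that its length is at least the $\cW_\lambda$-distance of its endpoints.

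Next suppose $\cE(\bg)<\infty$. Choose a partition of mesh at most $\eps$ whose steps are shorter than $\delta_\eps$, and join the measures $\bg_{t_k}^\eps$ by the paths of Lemma \ref{lem:reg}(c), rescaled in time. This gives a path of action at most $\cE(\bg)+\eps$. As $\eps\to0$ these curves converge weakly to $\bg_t$ for each $t$. Their fluxes are bounded in total variation and their sources in $L^2$. A weak limit point satisfies \eqref{eq:CE} and has action at most $\cE(\bg)$.

(iii) The first inequality follows from the triangle and Cauchy-Schwarz inequalities, and the second from $\cE\le\cA$. Let $L=\cW_\lambda(\bmu_0,\bmu_1)$ and let $d_k$ be the steps of a minimizer. Then $d_k\le L/\sqrt N$. Since $\cW_\lambda$ is bounded, \eqref{eq:chain} applies once $N$ exceeds a threshold independent of the endpoints. Therefore
\[
L-2\omega_\eps\le\sum_kd_k\le L_N\le L.
\]

(iv) The last display shows that $\sum_kd_k\to L$. Hence
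\[
\Big(\sum_k|d_k-L/N|\Big)^2\le N\sum_k(d_k-L/N)^2=L_N^2-2L\sum_kd_k+L^2\longrightarrow0.
\]
With \eqref{eq:chain} this gives $\cW_\lambda(\bnu_j,\bnu_k)\le L|j-k|/N+o(1)$, uniformly in $j,k$. The Arzel\`a-Ascoli argument yields uniform subsequential limits. They join $\bmu_0$ to $\bmu_1$ and satisfy $\cW_\lambda(\bg_s,\bg_t)\le L|t-s|$, so they are constant-speed geodesics.
\end{pf}

For well-conditioned spectra one evaluation of the formula already estimates $\cW$, with a factor independent of $n$. Suppose that $\bmu_0,\bmu_1\in\cF_R$ have densities between $aI$ and $bI$, with $a>0$, and put $B=F_0-F_1$. By \eqref{eq:mono} and Lemma \ref{lem:frenkel}, $\cD^2\ge\int K(bI,B)dx$. The straight segment with flux $B$ gives $\cW^2\le\int K(aI,B)dx$. So by \eqref{eq:K},
\[
\cD\le\cW\le\sqrt{b/a}\;\cD.
\]

\subsection{Entropy and heat flow}

Let $\Ent(\bmu)=\int_\Omega\tr(\bmu\log\bmu)dx$ if $\bmu$ has a density, and $\Ent(\bmu)=\infty$ otherwise. This functional is weakly lower semi-continuous, at least $-\log n$, and strictly convex on its domain. Let $P_t$ be the Neumann heat semigroup of $\Omega$, acting on each matrix entry.

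\begin{thm}\label{thm:entropy}
Let $\lambda=\infty$, and let $\bmu_0,\bmu_1\in\cF_R$ have finite entropy.
\begin{enumerate}
\item[(i)] There is exactly one constant-speed $\cW$-geodesic from $\bmu_0$ to $\bmu_1$. The minimizers of \eqref{eq:interp} converge to it uniformly as $N\to\infty$.
\item[(ii)] For $\tau>0$ put $\bnu_0=\bmu_0$ and
\begin{equation}\label{eq:JKO}
\bnu_{k+1}=\mathop{\rm argmin}_{\bnu\in\cF_R}\Big\{\Ent(\bnu)+\frac{\cD(\bnu,\bnu_k)^2}{2\tau}\Big\}.
\end{equation}
Then $\cD(\bnu_{\lceil t/\tau\rceil},P_t\bmu_0)\to0$ as $\tau\to0$, uniformly on bounded time intervals.
\end{enumerate}
\end{thm}
The proof is in Section \ref{app:entropy}.

\section{Example}\label{sec:example}

We revisit the pair used in \cite{NGT} to show that positive $n\times n$ plans may not exist. Let $X_1,X_2$ be the projections onto $e_1,e_2\in\mathbb C^2$, and let $Y_1,Y_2$ be the projections onto $e_1-e_2$ and $e_1+e_2$. For $0<h\le1$ put
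\[
\bmu_0=\tfrac12(X_1\delta_0+X_2\delta_h),\qquad\bmu_1=\tfrac12(Y_1\delta_0+Y_2\delta_h).
\]
Both measures tend weakly to $\frac12I\delta_0$ as $h\to0$.

Since the projections have rank one, each atom of a positive tensor-product plan is a multiple of the corresponding $X_i\otimes Y_j$. Also $\|X_i-Y_j\|_{\rm F}=1$ for all $i,j$. Hence $\cT_{2,\lambda}(\bmu_0,\bmu_1)=\lambda$ for every $h$, and the same is true of the restricted cost in \cite{NGT}. The difficulty lies in the class of plans. Indeed, let $c(x,y,\bm)\ge0$ be any continuous integrand, positively homogeneous in $\bm$, that distinguishes the point masses $X_i\delta_0$ and $Y_j\delta_0$. Then $c(0,0,X_i\otimes Y_j)>0$, and the optimal cost again stays away from zero as $h\to0$.

In \eqref{eq:D} only the square $[0,h)^2$ contributes. There $F_0(x)-F_1(y)=\frac12(X_1-Y_1)$, which has eigenvalues $\pm1/(2\sqrt2)$. Thus
\[
\cD(\bmu_0,\bmu_1)^2=h^2/\sqrt2.
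\]

The same pair shows that the passage to the length metric is necessary. Take $h=1$ and suppose that a $\cD$-midpoint exists, with distribution function $G$. Then \eqref{eq:pointwise}, for $F_0,G,F_1$ and $\theta=\frac12$, is an equality for almost all $(x,z)$. Fix a typical $y\in(0,\frac12)$. For $x<0<z<1$ the left side vanishes, so $G(y)\le\frac12Y_1$. For $z<0<x<1$ we get $G(y)\le\frac12X_1$ in the same way. Hence $G(y)=0$. But then for $x,z\in(0,1)$ the two sides are $1/(2\sqrt2)$ and $\frac12$, a contradiction. Therefore $\cD<L_2\le\cW$ for this pair.

\section{Conclusions}

At fixed covariance on an interval, matrix-valued OMT has an explicit formula, an equivalent problem over plans, and a Riemannian geometry generated by the formula. This supplies the combination of convexity, weak continuity and metric structure sought in \cite{NGT}. Non-commutativity shows itself in two ways: the plans must be allowed to be indefinite, and the explicit distance can be strictly smaller than the geodesic one. Rotation can be added with the same Benamou-Brenier theorem, at the price of a convex minimization over sources. Our arguments use the order of the line and a source cost that does not depend on the density. They do not cover higher-dimensional domains or the Lindblad term of \cite{CGT}.

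\section{Appendix: proof of Lemma \ref{lem:reg}}\label{app:reg}

Write $\beta=(1-\kappa)R_*$ and choose $c>0$ with $\beta\ge cI$.

(a) A positive $n\times n$ plan $\bm$ defines a path without source: push $\bm$ and $(y-x)\bm$ forward by $(x,y)\mapsto(1-t)x+ty$. By Jensen's inequality and \eqref{eq:K}, its action is at most $\int|x-y|^2d\tr\bm$.

Move the part $\kappa\bmu$ by $x\mapsto\ell^{-1}(x+z)$, with $z$ distributed according to $\eta$. The displacement is at most $2\eps$. Spread the part $(1-\kappa)\bmu$ uniformly over $\Omega$. Since $1-\kappa\le2\eps$, the total cost is at most $4\eps^2+2\eps$. If $\lambda=\infty$ we have reached $\bmu^\eps$. Otherwise follow this by a path with $J=0$ and the constant source $(1-\kappa)(I/n-\bmu(\Omega))$, whose action is at most $4\lambda\eps^2$.

(b) On the segment from $\bmu_0^\eps$ to $\bmu_1^\eps$ use the constant source $S=\int_\Omega(\bmu_1^\eps-\bmu_0^\eps)$, which vanishes if $\lambda=\infty$, and the flux $J(x)=\int_0^x(\bmu_0^\eps-\bmu_1^\eps+S)$. The density is at least $cI$, so $K\le\|J\|_{\rm F}^2/c$.

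(c) Assume $d\le1$ and choose a source $S$ of cost at most $d^2$. Below, $C$ denotes constants depending only on $n$, $\lambda$ and $\eta$. With $B(x)=A_S(x,x)$, define
\[
\rho_t=(1-t)\,\eta*\bmu_0+t\,\eta*\bmu_1,\qquad J=\eta*B,\qquad\bar S=\int_0^1\eta*S(s,\cdot)\,ds.
\]
These functions are smooth and vanish outside $(-\eps,1+\eps)$. Differentiating $J$ gives
\begin{equation}\label{eq:seg}
\rho_1-\rho_0+J'=\bar S.
\end{equation}
By \eqref{eq:coercive}, $\|J\|+\|J'\|\le Cd$ everywhere. Also $\int_0^1\sup_x\|\eta*S(s,x)\|ds\le Cd$. Therefore $\|\rho_1-\rho_0\|\le Cd$ by \eqref{eq:seg}. Finally, $\|\rho_1'\|\le C$.

Smooth $A_S$ along the diagonal:
\begin{align*}
\tilde A_v(x)&:=\int\eta(z)A_S(x-z,x-z+v)dz\\
&=J(x)-\int_x^{x+v}\rho_1(z)dz+\int_0^1\!\!\int_x^{x+sv}\eta*S(s,z)\,dzds.
\end{align*}
The preceding bounds show that, for every $t\in[0,1]$,
\[
\tilde A_v(x)=J(x)-v\rho_t(x)+vZ,\qquad\|Z\|\le C(|v|+d),
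\]
with a Hermitian $Z=Z(t,x,v)$. We claim that for $d$ small enough
\begin{equation}\label{eq:claim}
g_v\big(J-v(\rho_t+\beta)\big)\le g_v(\tilde A_v)\quad\text{for all }t,x\text{ and }v\ne0.
\end{equation}
If $c|v|\ge\|J(x)\|$, the left side vanishes. Otherwise $|v|\le Cd/c$, and we may choose $\delta_\eps\le1$, independently of the measures, so that $d<\delta_\eps$ implies $\|Z\|\le c$. Then $\beta+Z\ge0$ and
\[
J-v(\rho_t+\beta)=\tilde A_v-v(\beta+Z),
\]
so \eqref{eq:claim} follows from \eqref{eq:mono}.

Integrate \eqref{eq:claim} in $x$ and $v$. Lemma \ref{lem:frenkel} and Jensen's inequality give, for every $t$,
\[
\int_\mR\big(K(\rho_t+\beta,J)+\lambda\|\bar S\|_{\rm F}^2\big)dx\le2\iint g_{y-x}(A_S)\,dxdy+\lambda\|S\|_2^2\le d^2.
\]
By \eqref{eq:seg}, the triple $(\rho_t\circ\ell+\beta,\ \kappa J\circ\ell,\ \bar S\circ\ell)$ is a path along the required segment. The rescaling multiplies the two terms on the left by $\kappa^3$ and $\kappa$, respectively. So its action is at most $d^2$.\hfill$\blacksquare$

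\section{Appendix: proof of Theorem \ref{thm:entropy}}\label{app:entropy}

\subsection{Smoothing by heat flow}

Let $k_s$ be the heat kernel of $\mR/2\mathbb Z$. The Neumann and Dirichlet semigroups $P_s$ and $Q_s$ have kernels $p=k_s(x-y)+k_s(x+y)$ and $q=k_s(x-y)-k_s(x+y)$. Since $|q|\le p$ and $K(p\rho,qJ)=(q^2/p)K(\rho,J)$, Jensen's inequality gives
\begin{equation}\label{eq:contract}
\int K(P_s\bmu,Q_sJ)\le\int K(\bmu,J),\qquad\Ent(P_s\bmu)\le\Ent(\bmu).
\end{equation}
By lower semi-continuity, $\Ent(P_s\bmu)\to\Ent(\bmu)$ as $s\to0$. For $s>0$ the density $P_s\bmu$ is smooth and at least $(\min p)R>0$.

Let $(\bg,J)$ be a path of finite action, and let $a>0$, $s\ge0$. Put $\rho_t=P_{a+st}\bg_t$ and $\hat J_t=Q_{a+st}J_t-s\,\partial_x\rho_t$. Since $\partial_yp=-\partial_xq$, we have $\partial_t\rho+\partial_x\hat J=0$, and $\hat J$ vanishes at both ends of $\Omega$. The density $\rho$ is uniformly positive, smooth in $x$, and absolutely continuous in $t$. So for almost every $t$,
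\begin{equation}\label{eq:chainrule}
\frac{d}{dt}\Ent(\rho_t)=\int\tr(\hat J_t\,\partial_x\log\rho_t)dx=\int\langle\hat J_t,\partial_x\rho_t\rangle_{\rho_t}dx.
\end{equation}
Suppose the path joins $\bnu$ to $\bmu$ on $[0,1]$. Expand $K(\rho,\hat J+s\partial_x\rho)$, drop the term in $s^2$, and use \eqref{eq:contract} and \eqref{eq:chainrule}. This gives
\[
\cW(P_a\bnu,P_{a+s}\bmu)^2+2s\big(\Ent(P_{a+s}\bmu)-\Ent(P_a\bnu)\big)\le\cA(\bg,J).
\]
Letting $a\to0$ and minimizing over paths, we obtain for $s>0$
\begin{equation}\label{eq:EVI}
\cW(\bnu,P_s\bmu)^2\le\cW(\bnu,\bmu)^2+2s\big(\Ent(\bnu)-\Ent(P_s\bmu)\big).
\end{equation}
This is the argument of Daneri and Savar\'e \cite{DS}. A general non-commutative form of \eqref{eq:EVI} is in \cite{Wirth}.

\subsection{Proof of (i)}

We average two geodesics and use strict convexity of the entropy, a device also found in \cite{RS}. Let $\bg^1,\bg^2$ be constant-speed geodesics from $\bmu_0$ to $\bmu_1$, of length $L$. By convexity of $\cW^2$, their average $\bar\bg$ is one too. Put
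\[
e(t)=\tfrac12\Ent(\bg_t^1)+\tfrac12\Ent(\bg_t^2),\qquad\bar e(t)=\Ent(\bar\bg_t).
\]
For $0\le a<t<b\le1$, the triangle inequality gives
\[
(b-a)L^2\le\frac{\cW(\bar\bg_a,P_s\bar\bg_t)^2}{t-a}+\frac{\cW(\bar\bg_b,P_s\bar\bg_t)^2}{b-t}.
\]
In the first term use convexity and then \eqref{eq:EVI} for each $\bg^i$. In the second use \eqref{eq:EVI} directly. The terms in $L^2$ cancel. Dividing by $2s$ and letting $s\to0$ yields
\begin{equation}\label{eq:mixed}
\frac{e(t)}{t-a}+\frac{\bar e(t)}{b-t}\le\frac{e(a)}{t-a}+\frac{\bar e(b)}{b-t}.
\end{equation}
The case $\bg^1=\bg^2$ shows that the entropy is convex along every geodesic. Being lower semi-continuous and finite at the ends, it is absolutely continuous on $[0,1]$. In the general case, letting $a,b\to t$ in \eqref{eq:mixed} gives $e'\le\bar e'$ almost everywhere. Since $e(0)=\bar e(0)$, we get $e\le\bar e$. Strict convexity now forces $\bg^1=\bg^2$. Existence and convergence follow from Theorem \ref{thm:main}(iv).

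\subsection{Proof of (ii)}

For $s>0$ let
\[
\cI_s(\bnu)=\int K(P_s\bnu,\partial_xP_s\bnu)dx=-\frac{d}{ds}\Ent(P_s\bnu).
\]
It is weakly continuous in $\bnu$. It is non-increasing in $s$, by \eqref{eq:contract} and the identity $\partial_xP_s=Q_s\partial_x$.

We use De Giorgi's variational interpolation \cite[Chapter 3]{AGS}. For $0<\theta\le\tau$ let $\bnu_{k,\theta}$ solve \eqref{eq:JKO} with $\theta$ in place of $\tau$. It exists by compactness and is unique by strict convexity. Put $d_{k,\theta}=\cD(\bnu_{k,\theta},\bnu_k)$. The minimum value is at most $\Ent(\bnu_k)$ and is concave in $1/\theta$. Its derivative in $\theta$ is $-d_{k,\theta}^2/(2\theta^2)$ almost everywhere. Hence
\begin{equation}\label{eq:DG}
\Ent(\bnu_{k+1})+\frac{d_{k,\tau}^2}{2\tau}+\int_0^\tau\frac{d_{k,\theta}^2}{2\theta^2}d\theta\le\Ent(\bnu_k).
\end{equation}

Write $\bnu=\bnu_{k,\theta}$ and $d=d_{k,\theta}$. For $0<a\le s$ set $r=(\Ent(\bnu)-\Ent(P_a\bnu))/a$, so that $r\ge\cI_s(\bnu)$. The heat flow from $\bnu$ has action $ar$ on $[0,a]$. Proposition \ref{prop:lower} therefore gives $\cD(\bnu,P_a\bnu)\le a\sqrt r$. Comparing $\bnu$ with the competitor $P_a\bnu$, we find $2\theta ar\le2da\sqrt r+a^2r$, and so $(2\theta-a)\sqrt r\le2d$. Letting $a\to0$ gives
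\begin{equation}\label{eq:slope}
\cI_s(\bnu_{k,\theta})\le d_{k,\theta}^2/\theta^2\quad\text{for all }s>0.
\end{equation}

With $M=\Ent(\bmu_0)+\log n$, we have $\sum_kd_{k,\tau}^2\le2\tau M$ and $d_{k,\theta}^2\le2\tau M$. So from any sequence $\tau\to0$ we can extract a subsequence along which the curves $k\tau+\theta\mapsto\bnu_{k,\theta}$ and $t\mapsto\bnu_{\lceil t/\tau\rceil}$ converge, locally uniformly, to the same continuous curve $\bg$ with $\bg_0=\bmu_0$.

Fix $T>0$. By the triangle and Cauchy-Schwarz inequalities, the energy of $\bg$ on $[0,T]$ is at most $\liminf\sum_{k<\lceil T/\tau\rceil}d_{k,\tau}^2/\tau$. Summing \eqref{eq:DG}, and using \eqref{eq:slope} and Fatou's lemma, we get
\[
\Ent(\bg_T)+\tfrac12\cE(\bg)+\tfrac12\int_0^T\cI_s(\bg_t)dt\le\Ent(\bmu_0).
\]
By Theorem \ref{thm:main}(ii) there is a flux $J$ with $\cA(\bg,J)=\cE(\bg)$. Put $\rho_t=P_s\bg_t$ and $Z_s=Q_sJ_t+\partial_x\rho_t$. Expanding the square and using \eqref{eq:contract} and \eqref{eq:chainrule} gives
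\begin{align*}
\tfrac12\iint K(\rho,Z_s)&\le\tfrac12\cE(\bg)+\tfrac12\int_0^T\cI_s(\bg_t)dt+\Ent(P_s\bg_T)-\Ent(P_s\bmu_0)\\
&\le\Ent(\bmu_0)-\Ent(P_s\bmu_0).
\end{align*}
The right side tends to zero with $s$, so $Z_s\to0$ in $L^1$ by \eqref{eq:K}. Test the equation $\partial_t\rho=\partial_x^2\rho-\partial_xZ_s$ against $\cos(\pi jx)$ and let $s\to0$. The $j$-th cosine coefficient $c_j(t)$ of $\bg_t$ then satisfies $c_j'=-\pi^2j^2c_j$. Thus $\bg_t=P_t\bmu_0$. The limit does not depend on the subsequence, which completes the proof.\hfill$\blacksquare$

\end{document}
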